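# The computational cost of distribution-free inference on the number of changepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a data sequence whose distribution changes an unknown number $K$ of times. The CLOCC procedure of Hore and Ramdas turns any score function into a distribution-free lower confidence bound on $K$, at the price of a search over exponentially many segmentations. We ask how fast *any* procedure with error level $\alpha$ can be, if it must be as tight as CLOCC run at the stricter level $\alpha-\varepsilon$. Our lower bounds assume the randomized exponential time hypothesis. First, for scores built from pairs of observations, polynomial time is impossible for every fixed $\varepsilon<\alpha$. Next, for the likelihood scores recommended for CLOCC, the exponent of the running time must be at least $\varepsilon^{-1}/\mathrm{polylog}(1/\varepsilon)$. Both results persist if validity is needed only for piecewise i.i.d. data and the procedure may fall $n^{0.49}$ changepoints short. Finally, we give an algorithm for likelihood scores with exponent $O(\varepsilon^{-1}\log^3(1/\varepsilon))$, whatever the number of changepoints. This determines the optimal exponent up to logarithmic factors.

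**Keywords:** Changepoint count, conformal inference, permutation $p$-values, computational lower bounds.

## 1 Introduction

In this paper, we study how far the running time of conformal inference on the changepoint count can be reduced. Hore and Ramdas (2026a) introduced CLOCC and proved it universal: every deterministic distribution-free lower confidence bound on the count is CLOCC for some score. Computation is its main obstacle, since certifying more than $k$ changes requires testing $\binom{n-1}{k}$ segmentations. Their remedies either confine the changes to a known grid or replace the test by a different one, CLOCC-SEG. This leaves open whether a better algorithm could keep the power of a given score and avoid the search.

### 1.1 Problem setting

We observe $\mathbf X=(X_1,\dots,X_n)$, subject to the following.

**Assumption 1.** There are $K$ unknown changepoints that divide $\mathbf X$ into mutually independent segments, each of which is exchangeable.

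In the *piecewise i.i.d. model*, each segment is moreover i.i.d. A possibly randomized statistic $L$ is *valid* in a model if $\mathbb P(L>K)\le\alpha$ for every law in that model. We fix a rational $\alpha\in(0,1/2]$ throughout.

Let $\mathcal T_k$ be the set of segmentations of $[n]$ with $k$ cuts. We write $I\in\mathbf t$ when $I$ is a segment of $\mathbf t$, and $\Pi_{\mathbf t}$ for the group of permutations preserving every segment. Given a score $S$ and data $\mathbf x$, CLOCC at error level $\beta$ is defined by
$$
p_{\mathbf t}=\mathbb P_{\pi\sim\mathrm{Unif}(\Pi_{\mathbf t})}\big(S(\pi\mathbf x,\mathbf t)\le S(\mathbf x,\mathbf t)\big),\qquad p_{(k)}=\max_{\mathbf t\in\mathcal T_k}p_{\mathbf t},\qquad \hat L_\beta(\mathbf x)=\min\{k:p_{(k)}>\beta\}.
\tag{1.1}
$$
Under Assumption 1, $\mathbb P(\hat L_\beta>K)\le\beta$ for every score (Hore and Ramdas, 2026a, Theorem 3).

We consider three classes of scores. Additive terms that are invariant under $\Pi_{\mathbf t}$ do not affect $p_{\mathbf t}$, so we omit them.

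- **Likelihood scores:** $S=-\sum_i\log \hat f_{j(i)}(x_i)$, where $j(i)$ indexes the segment containing $i$ in a fixed reference segmentation. The optimal score of Hore and Ramdas has this form, as do their density-based and classifier-based scores once frozen by sample splitting.
- **Segment-additive scores:** $S=\sum_{I\in\mathbf t}A_I(\mathbf x_I)$ for arbitrary functions $A_I$. These include the likelihood scores.
- **Pairwise scores:** $S=\sum_{i<j}h_{ij}(x_i,x_j)$.

The summands are supplied as tables or circuits. They take integer values, as fixed-precision scores do after scaling. We write $z\ge n$ for the total bit length of the data and the score.

### 1.2 The goal

A *procedure* is a randomized algorithm that receives $(\mathbf x,S,\varepsilon)$ and returns an integer $L$. It is valid if $L$ is valid for each fixed $S$ and $\varepsilon$.

**Definition 1 (Tightness).** Let $0<\varepsilon<\alpha$. A procedure is *$\varepsilon$-tight with shortfall $\Delta$* for a class of scores if, for every score in the class and every $\mathbf x$,
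$$
\mathbb P\big(L\ge \hat L_{\alpha-\varepsilon}(\mathbf x)-\Delta\big)\ge1-\varepsilon .
$$
When $\Delta=0$, we simply call it *$\varepsilon$-tight*.

Such a procedure need not compute any permutation $p$-value, and it may exceed CLOCC. Hardness of evaluating (1.1) would therefore not rule one out.

### 1.3 Related work

**Conformal changepoint inference.** CLOCC builds on the localization method of Hore and Ramdas (2026b), and has since been studied for corrupted observations (arXiv:2612.36880). We know of no earlier computational lower bound for it.

**Fast bounds on the count.** Frick, Munk and Sieling (2014), Fryzlewicz (2024), and Jang and Walther (2024) give fast lower confidence bounds for particular multiscale statistics. Dynamic programming minimizes a sum of segment costs (Auger and Lawrence, 1989), but $p_{\mathbf t}$ is not such a sum, even when the score is.

**Stochastic optimization.** For segment-additive scores, $p_{(k)}$ is the largest probability that a path with independent random edge lengths meets a deadline. The schemes of Li and Deshpande (2011) and Li and Yuan (2013) relax the deadline, which can change a $p$-value completely. The closest work to our algorithm is De (2018), who keeps the threshold exact in knapsack problems with Bernoulli, commonly supported or hypercontractive variables. For the last of these classes his exponent is $\tilde O(\varepsilon^{-2})$. Permutation distributions need not belong to any of the three.

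**Borrowed techniques.** We use dissociated sets as in Tao and Vu (2009), and the resulting lemma is a relative of Arak's inequalities (see Götze, Eliseeva and Zaitsev, 2018). We also use random nets (Haussler and Welzl, 1987), moment matching (Daskalakis and Papadimitriou, 2015; De, 2018), and geometric rounding in shallow dynamic programs (Lampis, 2014).

### 1.4 Our approach

**Impossibility for pairwise scores.** No valid polynomial-time procedure matches CLOCC, even if CLOCC is run at an arbitrarily small fixed error level (Theorem 1). The proof uses the coverage guarantee itself to turn a confidence bound into a decision algorithm.

**A sharp exponent for likelihood scores.** Here the best running time of a valid $\varepsilon$-tight procedure is $f(\varepsilon)\,z^{\tilde\Theta(1/\varepsilon)}$, where $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$. Theorem 3 gives the lower bound, and Theorem 4 attains it.

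**Organization of the paper.** Section 2 presents the impossibility result and the construction behind both lower bounds. Section 3 treats likelihood scores, and Section 4 gives the matching algorithm. Proofs are in the appendix.

## 2 A polynomial-time substitute for CLOCC is impossible

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3SAT on $v$ variables in time $O(2^{cv})$.

**Theorem 1.** *Assume rETH, and fix $\varepsilon\in(0,\alpha)$ and $\theta<1/2$. No polynomial-time procedure for pairwise scores is both valid in the piecewise i.i.d. model and $\varepsilon$-tight with shortfall $n^\theta$.*

For instance, no efficient 90% lower bound can always keep up with the 99.999% CLOCC bound.

### 2.1 Background: two hard problems

We rely on two published results. Both are proved by reductions from 3SAT, so under rETH they apply to randomized algorithms.

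**Fact A** (Manurangsi, 2017). *Assume rETH and fix $\delta>0$. No polynomial-time algorithm, given a graph and an integer $q$, distinguishes graphs with a $q$-clique from graphs in which any $q$ vertices span at most $\delta\binom q2$ edges.*

A *2-CSP* has variables with values in an alphabet $\Sigma$, and $q$ constraints. Each constraint has two *slots*, each holding a variable, and a list of allowed pairs of values.

**Fact B** (Bafna, Karthik and Minzer, 2025, sharpening Guruswami et al., 2024). *There are constants $d,\gamma,C>0$ with the following property. Consider 2-CSPs in which every variable fills exactly $d$ slots. Under rETH, for no computable $f$ can an algorithm running in time $f(q)|\Sigma|^{o(q/\log^Cq)}$ distinguish satisfiable instances from those in which every assignment violates at least $\gamma q$ constraints.*

The cited result has linearly many constraints. Regularity follows by the standard expander replacement (Dinur, 2007, Section 4). By the PCP theorem, the constants can be chosen so that the same gap problem is also NP-hard.

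### 2.2 From a confidence bound to a decision algorithm

Divide the timeline into $G$ consecutive *blocks* of length $b$, and call the first position of each block its *head*. Block $g$ owns $s+1$ symbols of its own: a *blank* and $s$ *marks*. Let $P_g$ give mass $\lambda/s$ to each of these marks and the rest to the blank, where $\lambda\le1/5$.

A sequence is *in place* if every block contains only its own symbols. Its *pattern* is the vector of symbols at the heads. Let $\mathcal R$ be a set of patterns that is closed under replacing marks by blanks. We use a score, not depending on $\mathbf t$, for which some threshold $\tau$ satisfies
$$
S(\mathbf y)\le\tau\iff \mathbf y\text{ is in place and its pattern lies in }\mathcal R. \tag{2.1}
$$

For $U\subseteq[G]$, draw the heads in $U$ independently from their laws $P_g$ and leave the other heads blank. Let $\rho(U)$ be the probability that the resulting pattern lies in $\mathcal R$. Let $\rho_r(U)$ be the probability that it lies in $\mathcal R$ and has at most $r$ marks.

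For a pattern $\omega$, let $Q_\omega$ be the piecewise i.i.d. law that has heads $\omega$ and draws every other position of block $g$ from $P_g$.

Finally, fix $m\le G$ and $\eta\in(0,1)$, and set
$$
k=2G-1-m,\qquad b=\lceil C_1m\eta^{-2}\log(2G/\eta)\rceil. \tag{2.2}
$$
Here $C_1$ is sufficiently large in terms of $s$ and an upper bound on $m\lambda$.

**Lemma 2.** *Let $L$ be valid in the piecewise i.i.d. model and $\varepsilon$-tight with integer shortfall $\Delta\le\eta/\lambda$.*

*(a) Suppose some $U$ of size $m$ has $\rho_r(U)\ge\alpha+\kappa$, where $\kappa>0$. Then $Q_\omega(L\le k)\ge\kappa$ for some $\omega\in\mathcal R$ with at most $r$ marks.*

*(b) Suppose every $U$ of size $m$ has $\rho(U)\le\alpha-\varepsilon-2\eta$. Then $Q_\omega(L\le k)\le\varepsilon+\eta$ for every $\omega\in\mathcal R$.*

There are $\binom Gm$ sets $U$, but at most $(1+Gs)^r$ patterns with $r$ or fewer marks. Each $Q_\omega$ can be sampled without knowing $U$. Running $L$ on simulated data therefore reveals whether a good $U$ exists.

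## 3 The cost of likelihood scores

A likelihood score has no interactions between observations. Interactions arise all the same, because the $p$-value compares their total with a threshold.

**Theorem 3.** *Fix $\theta<1/2$. Consider a procedure for likelihood scores that, for each input $\varepsilon$, is valid in the piecewise i.i.d. model and $\varepsilon$-tight with shortfall $n^\theta$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its running time is not polynomial in $z$ and $1/\varepsilon$.*

*(b) Under rETH, its running time is not $f(\varepsilon)\,z^{o(\varepsilon^{-1}/\log^C(1/\varepsilon))}$ for any computable $f$. Here $C$ is the constant in Fact B.*

In the construction, one mark never crosses the threshold and three marks always do. Whether two marks cross it depends on the constraints of a 2-CSP. Satisfiability then moves $\max_U\rho(U)$ by order $1/q$, which is the source of the exponent $1/\varepsilon$.

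## 4 CLOCC-DP: a matching algorithm

**Theorem 4.** *For segment-additive scores, there is a procedure that is valid under Assumption 1, is $\varepsilon$-tight with no shortfall, and runs in time*
$$
f(\varepsilon)\,z^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}
$$
*for a computable function $f$.*

For an interval $I$ and a uniform permutation $\pi$ of $I$, put $W_I=A_I(\pi\mathbf x_I)-A_I(\mathbf x_I)$. Then
$$
p_{\mathbf t}=\mathbb P(W_{\mathbf t}\le0),\qquad W_{\mathbf t}=\sum_{I\in\mathbf t}W_I,
$$
and the summands are independent. A subscript $\mathbf t$ on any other quantity attached to intervals likewise denotes a sum over segments.

**Proposition 5.** *Suppose each $W_I$ is uniform on a given list of integers, and the lists have total bit length $Z$. Given $k$ and $\eta\in(0,1/4]$, one can compute in time $f(\eta)Z^{O(\eta^{-1}\log^3(1/\eta))}$ a subset of $\mathcal T_k$ containing some $\mathbf t'$ with*
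$$
\mathbb P(W_{\mathbf t'}\le0)\ge\max_{\mathbf t\in\mathcal T_k}\mathbb P(W_{\mathbf t}\le0)-5\eta .
$$

**Algorithm 1 (CLOCC-DP).** Set $\eta=\varepsilon/32$.

1. For each interval $I$, form the empirical law of $O(n^2\eta^{-2}\log(n/\eta))$ draws of $W_I$.
2. For each $k$, apply Proposition 5 to these empirical laws.
3. Estimate $p_{\mathbf t}$ with fresh permutations for every segmentation obtained. Let $\tilde p_{(k)}$ be the largest estimate among those with $k$ cuts.
4. Return the least $k$ with $\tilde p_{(k)}>\alpha-3\varepsilon/4$.

The exponent comes from two lemmas. The first shows that, if a sum is concentrated, then almost all fluctuations of its summands lie near a set with few generators.

**Lemma 6.** *Let $W_1,\dots,W_J$ be independent and finitely supported, with independent copies $W_j'$. Suppose their sum gives mass at least $\eta$ to a closed interval of length $\sigma\ge0$. Then there are $r\le\log_2(3/\eta)$ numbers $u_1,\dots,u_r$, each a difference of two values of some $W_j$, such that the sets*
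$$
\Gamma=\Big\{\sum_ia_iu_i:a_i\in\{0,\pm1\}\Big\},\qquad \mathcal C=\Gamma+[-\sigma,\sigma]
$$
*satisfy $\sum_j\mathbb P(W_j-W_j'\notin\mathcal C)\le2\log(3/\eta)$.*

The second shows that the remaining values can be rounded using few reference points. For a compact set $\mathcal C\ni0$ and a finite set $\mathcal V$, put $v^\uparrow=v$ if $v\in\mathcal C$. Otherwise let $v^\uparrow$ be the least element of $\mathcal V+\mathcal C-\mathcal C$ that is at least $v$.

**Lemma 7.** *Let $Y_1,\dots,Y_J$ be independent and finitely supported, with $\sum_j\mathbb P(Y_j\notin\mathcal C)\le A$, where $A\ge1$. There is a set $\mathcal V$ of $O(A^2\eta^{-1}\log(2A/\eta))$ of their values, including the largest, such that for every $x$,*
$$
\mathbb P\Big(\sum_jY_j\le x<\sum_jY_j^\uparrow\Big)\le\eta .
$$

The algorithm enumerates only $\sigma$, the $u_i$ and $\mathcal V$. Everything else is done by a dynamic program whose exponent does not depend on $\varepsilon$.

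## 5 Discussion

Under rETH, the search in CLOCC cannot be replaced by any valid polynomial-time procedure without losing power for some pairwise score. For likelihood scores it can be replaced, and the exponent is inversely proportional, up to logarithms, to the part of the error budget given up.

These are worst-case results. They do not exclude fast methods for particular well-behaved scores, and the factor $f(\varepsilon)$ in Theorem 4 is far too large for practical use. The shortfall in our lower bounds is polynomial in $n$, but is a small fraction of the count in the hard instances. Whether a valid polynomial-time procedure can retain a constant fraction of the CLOCC bound for every score remains open.

## Appendix A. Proofs

### A.1 Proof of results from Section 2

#### A.1.1 Proof of Lemma 2

(a) Draw every position of block $g$ independently from $P_g$, except that heads outside $U$ are blank. This law is piecewise i.i.d. with at most $(G-1)+(G-m)=k$ changepoints, so $\mathbb P(L>k)\le\alpha$.

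Hence, with probability at least $\kappa$, we have $L\le k$ and the pattern is an element of $\mathcal R$ with at most $r$ marks. Given the pattern $\omega$, the data have law $Q_\omega$. Averaging over $\omega$ proves (a).

(b) Draw $\mathbf x\sim Q_\omega$. By Bernstein's inequality, (2.2) and a union bound, with probability at least $1-\eta$ every mark has frequency within $\eta/(2ms)$ of $\lambda/s$ among the non-head positions of its block. Since $1/b\le\eta/(2m)$, the empirical law of each whole block is then within $\eta/m$ of $P_g$ in total variation.

Fix such an $\mathbf x$, and any $\mathbf t$ with at most $k+\Delta$ cuts. Since $S(\mathbf x)\le\tau$, we have $p_{\mathbf t}\le\mathbb P(S(\pi\mathbf x)\le\tau)$.

Suppose $\mathbf t$ omits $j$ of the $G-1$ block boundaries. A segment that meets $c$ blocks, in pieces of sizes $a_1,\dots,a_c$, stays in place with probability
$$
\frac{\prod_ia_i!}{(\sum_ia_i)!}\le2^{-(c-1)}.
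$$
So the segments that straddle boundaries all stay in place with probability at most $2^{-j}$.

There are at most $G-m+\Delta+j$ cuts inside blocks, and at most $2j$ blocks touch an omitted boundary. We can therefore choose a set $U'$ of $\max\{m-\Delta-3j,0\}$ blocks that are themselves segments of $\mathbf t$. After permutation, their heads are independent draws from their empirical laws, and are independent of the straddling segments. By (2.1) and the closure property of $\mathcal R$,
$$
p_{\mathbf t}\le2^{-j}\big(\rho(U')+\eta\big).
$$

Extend $U'$ to a set $U$ of size $m$. Consider the event that all added heads are blank. Since $(1-\lambda)^3\ge1/2$ and $\Delta\lambda\le\eta$,
$$
\rho(U)\ge(1-\lambda)^{3j+\Delta}\rho(U')\ge2^{-j}\rho(U')-\eta .
$$
Thus $p_{\mathbf t}\le\rho(U)+2\eta\le\alpha-\varepsilon$, and so $\hat L_{\alpha-\varepsilon}(\mathbf x)>k+\Delta$. By tightness, $L\le k$ has probability at most $\varepsilon$ at this $\mathbf x$. $\square$

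#### A.1.2 Proof of Theorem 1

Put $\eta=(\alpha-\varepsilon)/3$. Choose an integer $\mu\ge2$ with $\mu/(\mu-1)^2\le\eta/2$, and set $r=\lceil\mu/\eta\rceil$ and $\delta=\eta/(6\mu^2)$. Take an instance of Fact A with $N$ vertices. We may assume that $q$ exceeds any given constant, since otherwise exhaustive search takes polynomial time.

Give each vertex $D$ blocks, and set $G=ND$, $m=qD$, $s=1$ and $\lambda=\mu/m$. Then $n=Gb=O(N^2D^2\log(ND))$. As $\theta<1/2$, taking $D$ to be a large fixed power of $N$ ensures $\lambda\le1/5$ and $n^\theta\le\eta/\lambda$.

Call two blocks *compatible* if their vertices are equal or adjacent. Let $S$ be the number of symbols lying outside their own blocks, plus the number of incompatible pairs of blocks with marked heads. This is a pairwise score of polynomial size. It satisfies (2.1) with $\tau=0$, where $\mathcal R$ consists of the patterns whose marked blocks are pairwise compatible.

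*Suppose there is a $q$-clique.* Let $U$ consist of its blocks. Markov's inequality gives $\rho_r(U)\ge1-\eta$. Since $1-\alpha\ge\alpha=\varepsilon+3\eta$, Lemma 2(a) gives a pattern in $\mathcal R$ with at most $r$ marks and $Q_\omega(L\le k)\ge\varepsilon+2\eta$.

*Suppose instead that all $q$-sets are sparse.* By inclusion or averaging, any vertex set $R$ spans at most $\delta\max(|R|,q)^2/2$ edges. Let $U$ have size $m$ and contain $y_vD$ blocks of vertex $v$. Put each $v$ in $R$ independently with probability $y_v$. Then $\mathbb E\max(|R|,q)^2\le3q^2$, so the sum of $y_uy_v$ over edges is at most $3\delta q^2/2$. Hence $U$ contains at most $D^2(3\delta q^2+q)/2$ compatible pairs.

A pattern in $\mathcal R$ either has at most one mark or marks a compatible pair. By Chebyshev's inequality and a union bound, for large $q$,
$$
\rho(U)\le\frac{\mu}{(\mu-1)^2}+\mu^2\Big(\frac{3\delta}2+\frac1{2q}\Big)\le\eta=\alpha-\varepsilon-2\eta .
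$$
Lemma 2(b) now gives $Q_\omega(L\le k)\le\varepsilon+\eta$ for every $\omega\in\mathcal R$.

To distinguish the two cases, estimate $Q_\omega(L\le k)$ to within $\eta/3$ by simulation, for each $\omega\in\mathcal R$ with at most $r$ marks. This takes polynomially many calls to the procedure, contradicting Fact A. $\square$

### A.2 Proof of Theorem 3

Take an instance of Fact B with $q$ large. An *option* is a constraint together with one of its allowed pairs. We may assume that every constraint has an option. Let $N$ be the number of options, so that $q\le N\le q|\Sigma|^2$. Give each option $D$ blocks, and set
$$
G=ND,\qquad m=qD,\qquad s=4d+4,\qquad \lambda=\mu/m .
$$
We choose $\mu$ and $D$ below.

**The score.** Give distinct integer labels $1,\dots,H$ to the constraints and to the (variable, value) pairs that occur in options. A block carries the two (variable, value) labels of its option, and $2d$ copies of the label of its constraint. Each label carried produces two marks, each with an integer *offset*:

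- a (variable, value) label $\ell$ produces the offsets $\pm4\ell-1$;
- a constraint label $\ell$ produces the offsets $\pm4\ell+1$.

A mark with offset $o$ costs $16H+o\in[11H,21H]$ when it stands at the head of its own block. A symbol outside its own block costs $33H$. Every other placement costs nothing. Let $S$ be the total cost.

This is a likelihood score. Its reference segmentation separates each head from the rest of its block, and $\hat f_j$ is proportional to $e^{-\text{cost}}$. Condition (2.1) holds with $\tau=32H$. The set $\mathcal R$ consists of the patterns with at most one mark, and those with two marks whose offsets sum to at most zero. In particular, $\rho_2=\rho$.

**Computing $\rho$.** Take one label from each of two blocks. Of the four resulting pairs of marks, the number with nonpositive offset sum is:

- two, if the labels differ;
- three, if they are the same (variable, value) label;
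- one, if they are the same constraint label.

So blocks $g,g'$ have $s^2/2+\psi(g,g')$ such pairs. Here $\psi(g,g')$ is the number of matching pairs of (variable, value) labels, minus $4d^2$ if the blocks belong to the same constraint. Put $\Psi(U)=D^{-2}\sum_{g,g'\in U}\psi(g,g')$, summing over ordered pairs including the diagonal. For $|U|=m$ and $B\sim\mathrm{Bin}(m,\lambda)$,
$$
\rho(U)=\mathbb P(B\le1)+\tfrac12\mathbb P(B=2)+\frac{\lambda^2(1-\lambda)^{m-2}}{2s^2}\Big(D^2\Psi(U)-\sum_{g\in U}\psi(g,g)\Big).
$$
Since $|\psi|\le4d^2$, it follows that, uniformly in $U$ and in bounded $\mu$,
$$
\rho(U)=h(\mu)+c(\mu)\frac{\Psi(U)}{q^2}+O(1/m),\qquad h(\mu)=e^{-\mu}\Big(1+\mu+\frac{\mu^2}4\Big),\quad c(\mu)=\frac{\mu^2e^{-\mu}}{2s^2}. \tag{A.1}
$$

**The gap.** Let $U$ contain $y_eD$ blocks of constraint $e$, so that $\sum_ey_e=q$. Choose an option of $e$ by picking one of these blocks uniformly, or arbitrarily if $y_e=0$. For a slot $a$ of $e$, let $\nu_a$ be the law of the value this option puts in the slot, and set $y_a=y_e$. Then
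$$
\Psi(U)=\sum_{\text{variables }i}\ \sum_{\text{slots }a,a'\text{ of }i}y_ay_{a'}\langle\nu_a,\nu_{a'}\rangle-4d^2\sum_ey_e^2 .
$$
Put $a_0=4d^2-2d$. If the instance is satisfiable, take all blocks of the options selected by a satisfying assignment. There are $2q/d$ variables, so $\Psi(U)=-a_0q$.

Now suppose every assignment violates at least $\gamma q$ constraints, and let $U$ be any set of size $m$. Write $\bar\nu_i$ for the average of $\nu_a$ over the slots of $i$, and $i(a)$ for the variable in slot $a$. Define
$$
\delta_e=\sum_{a\text{ slot of }e}\big(1-\langle\nu_a,\bar\nu_{i(a)}\rangle\big)\in[0,2].
$$
Draw an assignment from $\prod_i\bar\nu_i$. It disagrees with an independently chosen option of $e$ with probability at most $\delta_e$, and otherwise it satisfies $e$. Hence $\sum_e\delta_e\ge\gamma q$.

Applying $2y_ay_{a'}\le y_a^2+y_{a'}^2$ and then the Cauchy–Schwarz inequality gives
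$$
-\Psi(U)\ge\sum_ey_e^2(a_0+d\delta_e)\ge\frac{q^2}{\sum_e(a_0+d\delta_e)^{-1}} .
$$
As $a_0+d\delta_e\le4d^2$, we have $(a_0+d\delta_e)^{-1}\le a_0^{-1}\big(1-\delta_e/(4d)\big)$. Therefore
$$
-\Psi(U)\ge a_0q\Big(1+\frac\gamma{4d}\Big)\ge\Big(a_0+\frac\gamma2\Big)q .
$$

**Choice of parameters.** The function $h$ decreases from $1$ to $0$. Fix $0<\mu_1<\mu_2$ with $h(\mu_1)>\alpha>h(\mu_2)$. For large $q$, bisection finds a rational $\mu\in[\mu_1,\mu_2]$ with
$$
\big|h(\mu)-c(\mu)(a_0+\gamma/4)/q-\alpha\big|\le1/m .
$$
Fix a rational $c_0$ with $0<c_0\le\frac{\gamma}{20}\min_{[\mu_1,\mu_2]}c$, and put $\varepsilon=\eta=c_0/q$.

By (2.2), $n=O(N^4D^2\log(ND))$. Take $D$ to be a sufficiently large fixed power of $N$. Then $\lambda\le1/5$, we have $n^\theta\le c_0D/\mu=\eta/\lambda$, and the $O(1/m)$ errors total at most $\varepsilon$.

By (A.1), a satisfiable instance has some $U$ with $\rho_2(U)\ge\alpha+4\varepsilon$. In the other case, every $U$ has $\rho(U)\le\alpha-4\varepsilon$. By Lemma 2, $\max_{\omega\in\mathcal R}Q_\omega(L\le k)$ is at least $4\varepsilon$ in the first case and at most $2\varepsilon$ in the second.

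Simulation distinguishes the cases with $N^{O(1)}$ calls to the procedure, on inputs of size $N^{O(1)}$. A running time polynomial in $z$ and $1/\varepsilon$ would thus put an NP-hard problem in BPP, which proves (a). The running time in (b) would solve the gap problem in time $f'(q)|\Sigma|^{o(q/\log^Cq)}$ for a computable $f'$, contradicting Fact B. $\square$

### A.3 Proof of results from Section 4

#### A.3.1 Proof of Lemma 6

Start with no generators, and reveal the unordered pairs $\{W_j,W_j'\}$ in turn. Whenever $|W_j-W_j'|$ lies outside the current set $\mathcal C$, select $j$ and add this number as a generator. Let $r$ be the final number of generators.

Any two distinct subsets of the generators have sums more than $\sigma$ apart. Otherwise the last generator in their symmetric difference would not have been added.

Condition on all the pairs and on the unselected $W_j$. The sum is then uniform on $2^r$ points that are more than $\sigma$ apart. Hence $\eta\le\mathbb E2^{-r}$.

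Let $a_j$ be the conditional probability of selecting $j$ given the earlier pairs, and put $a=\sum_ja_j$. Since $1-a_j/2\le e^{-a_j/2}$, successive conditioning gives $\mathbb E[2^{-r}e^{a/2}]\le1$.

Outcomes with $2^{-r}<\eta/3$ contribute at most $\eta/3$ to $\mathbb E2^{-r}$, and so do outcomes with $e^{a/2}>3/\eta$. Some outcome is therefore of neither kind. Its final set $\mathcal C$ is symmetric and contains all the earlier ones. For this fixed set, $\sum_j\mathbb P(W_j-W_j'\notin\mathcal C)\le a\le2\log(3/\eta)$. $\square$

#### A.3.2 Proof of Lemma 7

Let $\nu_j$ be the restriction of the law of $Y_j$ to the complement of $\mathcal C$. We may assume these measures are not all zero. Draw $M$ independent pairs $(j,v)$ with probabilities proportional to $\nu_j\{v\}$. Let $\mathcal V$ consist of the sampled values and the largest value of any $Y_j$. For $y\in\mathcal C^J$, define
$$
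\beta(y)=\sup_{u\in\mathbb R}\sum_j\nu_j\{v:v\le u+y_j<v^\uparrow\}.
$$

Suppose $(j,v)$ is counted at $u$. Then no sampled pair $(j',v')$ satisfies $v-y_j\le v'-y_{j'}\le u$. Indeed, $v'+y_j-y_{j'}$ would then be a point of $\mathcal V+\mathcal C-\mathcal C$ in $[v,u+y_j]$. So the map $(j,v)\mapsto v-y_j$ sends all pairs counted at $u$ into one interval that contains no sampled point.

By the quantile transform, the largest probability of an interval missed by $M$ i.i.d. points is stochastically at most the largest spacing of $M$ uniform points. That spacing has mean at most $(1+\log(M+1))/(M+1)$. Thus, for every $y$,
$$
\mathbb E_{\mathcal V}\,\beta(y)\le\bar\beta:=A\,\frac{1+\log(M+1)}{M+1}.
$$

Write $Y_j=(1-B_j)Y_j^0+B_jY_j^1$, with all these variables independent, where $B_j$ is the indicator that $Y_j\notin\mathcal C$ and $Y_j^0\in\mathcal C$. By Fubini's theorem, we can fix $\mathcal V$ with $\mathbb E\beta(Y^0)\le\bar\beta$.

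Now round the summands one at a time. Put
$$
R_j=\sum_{i<j}Y_i^\uparrow+\sum_{i>j}Y_i,\qquad F_j=\nu_j\{v:v\le x-R_j<v^\uparrow\}.
$$
The sum must cross $x$ at some step, so the probability in the lemma is at most $\sum_j\mathbb EF_j$.

Always $F_j\le\beta(Y^0)$. Hence the at most $2A$ indices with $\mathbb EB_j>1/2$ contribute at most $2A\bar\beta$.

For each other index, independence gives $\mathbb EF_j\le2\,\mathbb E[(1-B_j)F_j]$. When $B_j=0$, we have
$$
x-R_j=u_j+Y_j^0,\qquad\text{where } u_j=x-\sum_{i<j}Y_i^\uparrow-\sum_{i\ge j}Y_i .
$$
As $j$ varies, $u_j$ takes at most $1+\sum_iB_i$ values. Consequently,
$$
\sum_j(1-B_j)F_j\le\Big(1+\sum_iB_i\Big)\beta(Y^0),
$$
and the right side has mean at most $(1+A)\bar\beta$. The total is at most $6A\bar\beta$, which is at most $\eta$ for some $M=O(A^2\eta^{-1}\log(2A/\eta))$. $\square$

#### A.3.3 Two auxiliary lemmas

**Lemma 8.** *Given a dimension, a number $\Lambda$ and $\eta>0$, one can compute an integer $J_0$ and $\delta>0$ with the following property. Let $V$ and $V'$ be random vectors of that dimension whose moment generating functions have modulus at most $\exp(\Lambda e^{2\|\zeta\|_1})$ at every complex $\zeta$. Suppose their mixed cumulants of order at most $J_0$ differ by at most $\delta$. Then, for every Borel set $\mathcal B$,*
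$$
\mathbb P\big(\operatorname{dist}_\infty(V',\mathcal B)\le1/2\big)\ge\mathbb P(V\in\mathcal B)-\eta .
$$

*Proof.* Add to each vector an independent spherical Gaussian, with variance so small that its sup norm exceeds $1/4$ with probability at most $\eta/3$. It suffices to bring the two smoothed laws within $\eta/3$ in total variation.

By Cauchy's estimates, on any fixed ball the two characteristic functions are approximated by their Taylor polynomials at an explicit uniform rate. The Taylor coefficients are polynomials in the cumulants, which are themselves explicitly bounded. So a large $J_0$ and a small $\delta$ make the characteristic functions as close as we wish on that ball.

Fourier inversion then makes the smoothed densities uniformly close, because the Gaussian factor controls the integral outside a large ball. The assumed bound also gives explicit uniform tail bounds, so the densities are close in $L^1$. $\square$

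**Lemma 9.** *Suppose each interval $I\subseteq[n]$ has a rational cost $b_I$ and a rational vector $a_I\in[1/n,H]^\ell$. Given $k$ and $\delta>0$, one can compute a subset of $\mathcal T_k$ with the following property. For each $\mathbf t\in\mathcal T_k$, it contains some $\mathbf t'$ with $b_{\mathbf t'}\le b_{\mathbf t}$ and $e^{-\delta}a_{\mathbf t}\le a_{\mathbf t'}\le e^\delta a_{\mathbf t}$ coordinatewise. The running time is $f(\ell,H,\delta)$ times a fixed polynomial in the input size.*

*Proof.* Put $\delta'=\delta/\lceil\log_2(2n)\rceil$. For each interval and each $h$, we keep some of its segmentations into $h$ pieces. For $h=1$, we keep the only one.

For $h\ge2$, form every concatenation of a kept segmentation of a prefix into $\lfloor h/2\rfloor$ pieces with a kept segmentation of the remainder into $\lceil h/2\rceil$ pieces. Group the results by rounding each coordinate of their total vector down to a power of $1+\delta'$. Keep one of least cost in each group.

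By induction, every segmentation into $h$ pieces has a kept representative of no greater cost whose vector is within a factor $\exp(\delta'\lceil\log_2h\rceil)$. Take the interval $[n]$ and $h=k+1$. The number of groups is $\big(O(1+\delta^{-1}\log(2n)\log(2nH))\big)^\ell\le f(\ell,H,\delta)\,n$. $\square$

#### A.3.4 Proof of Proposition 5

Fix an optimal $\mathbf t\in\mathcal T_k$. We describe parameters $\sigma$, $(u_i)$ and $\mathcal V$ that work for $\mathbf t$. The algorithm will try every possible choice of them.

**Scale.** Let $\sigma$ be the least element of $\{0,1,2,4,\dots\}$ such that $W_{\mathbf t}$ gives mass at least $\eta$ to some closed interval of length $\sigma$. Since $W_{\mathbf t}$ is an integer, minimality gives
$$
\mathbb P(-\sigma<W_{\mathbf t}\le0)\le2\eta. \tag{A.2}
$$
Take $\Gamma$ and $\mathcal C$ from Lemma 6.

**Centering.** Put $\phi(x)=\min(x^2/\sigma^2,1)$, read as $\mathbf 1\{x\ne0\}$ if $\sigma=0$. Esseen (1968) proved that a sum of independent variables $W_I$ gives any interval of length $\sigma>0$ mass at most $C_2\big(\sum_I\mathbb E\phi(W_I-W_I')\big)^{-1/2}$, where $C_2$ is an absolute constant. Hence
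$$
\sum_{I\in\mathbf t}\mathbb E\phi(W_I-W_I')\le C_2^2/\eta^2 .
$$
For $\sigma=0$, this follows by applying his inequality with length $1/2$.

For every interval $I$, let $c_I$ minimize $\mathbb P(W_I-c\notin\mathcal C)+\eta^2\,\mathbb E\phi(W_I-c)$ over the values $c$ of $W_I$. Put $Y_I=W_I-c_I$ and $A=2\log(3/\eta)+C_2^2$. The minimum is at most the average over $c=W_I'$, so
$$
\sum_{I\in\mathbf t}\mathbb P(Y_I\notin\mathcal C)\le A,\qquad\sum_{I\in\mathbf t}\mathbb E\phi(Y_I)\le A/\eta^2. \tag{A.3}
$$

**Rounding.** Take $\mathcal V$ from Lemma 7. Add to it the largest value of $Y_I$ over all intervals, which preserves the conclusion of that lemma. Then $|\mathcal V|=O(\eta^{-1}\log^3(1/\eta))$. With $J=\lceil2A/\eta\rceil$, define the finite grid
$$
\mathcal G=\mathcal V+\Gamma-\Gamma+\{i\sigma/J:i\in\mathbb Z,\ |i|\le2J\}.
$$
Let $\tilde Y_I=Y_I$ if $Y_I\in\mathcal C$, and otherwise round $Y_I$ up to $\mathcal G$. In the latter case, $\tilde Y_I\le Y_I^\uparrow+\sigma/J$. Put $\tilde W_I=c_I+\tilde Y_I$, so that $\tilde W_I\ge W_I$ for every interval.

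By (A.3) and Markov's inequality, with probability at least $1-\eta$ at most $A/\eta$ summands of $\mathbf t$ are rounded. Together with Lemma 7 and (A.2), this yields
$$
\mathbb P(\tilde W_{\mathbf t}\le-\sigma/2)\ge\mathbb P(W_{\mathbf t}\le0)-4\eta. \tag{A.4}
$$

**Bounded dimension.** List the points of $\mathcal G\cup\Gamma$ as a vector $g\in\mathbb R^\ell$. Its length $\ell$ is bounded in terms of $\eta$ alone. Write
$$
\tilde Y_I=\langle g,E_I\rangle+\sigma T_I,
$$
where $E_I$ is zero or a standard basis vector, and $|T_I|\le1$. We take $E_I=0$ when $|Y_I|\le\sigma$, and $T_I=0$ when $\sigma=0$. Define
$$
V_I=(E_I,\ T_I-\mathbb ET_I),\qquad b_I=c_I+\sigma\,\mathbb ET_I,\qquad w_I=\mathbb E\|V_I\|_2^2 .
$$
Then $\tilde W_I=b_I+\langle(g,\sigma),V_I\rangle$ and $w_I\le2\,\mathbb E\phi(Y_I)\le2$. In particular, $w_{\mathbf t}\le2A/\eta^2$.

Each mixed moment of $V_I$ of order $j\ge1$ has modulus at most $2^jw_I$. For $j=1$, this holds because $E_I$ has entries in $\{0,1\}$ and the last coordinate is centered. For $j\ge2$, it follows from $\|V_I\|_\infty\le2$. Expanding the exponential, every segmentation $\mathbf t'$ therefore satisfies
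$$
\big|\mathbb Ee^{\langle\zeta,V_{\mathbf t'}\rangle}\big|\le\exp\big(w_{\mathbf t'}e^{2\|\zeta\|_1}\big).
$$

**Matching cumulants.** Take $J_0$ and $\delta$ from Lemma 8 with $\Lambda=2(1+2A/\eta^2)$. Cumulants are polynomials in the moments with no constant term. So each mixed cumulant $\kappa_I$ of $V_I$ of order at most $J_0$ satisfies $|\kappa_I|\le(C_3-1)w_I$, for a computable $C_3=C_3(J_0)$.

Let $a_I$ have one coordinate $w_I+1/n$, and a coordinate $\kappa_I+C_3(w_I+1/n)$ for each such cumulant. All these coordinates lie in $[1/n,6C_3]$. Apply Lemma 9 with a precision $\delta_1$ such that
$$
e^{\delta_1}\le2\qquad\text{and}\qquad3C_3\Lambda(e^{\delta_1}-1)\le\delta .
$$
Cumulants add over independent summands. The output therefore contains some $\mathbf t'$ with $b_{\mathbf t'}\le b_{\mathbf t}$ and $w_{\mathbf t'}\le\Lambda$, for which the cumulants of $V_{\mathbf t'}$ and $V_{\mathbf t}$ up to order $J_0$ differ by at most $\delta$.

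Apply Lemma 8 to
$$
\mathcal B=\{v\in\mathbb Z^\ell\times\mathbb R:\ b_{\mathbf t}+\langle(g,\sigma),v\rangle\le-\sigma/2\}.
$$
Suppose $V_{\mathbf t'}$ is within $1/2$ of a point of $\mathcal B$. Then their integer coordinates agree, and the last coordinate changes the linear form by at most $\sigma/2$. So $W_{\mathbf t'}\le\tilde W_{\mathbf t'}\le0$. By (A.4),
$$
\mathbb P(W_{\mathbf t'}\le0)\ge\mathbb P(W_{\mathbf t}\le0)-5\eta .
$$

**Running time.** There are $O(Z)$ choices of $\sigma$, and at most $Z^2$ choices of each $u_i$. These determine the $Y_I$, after which each point of $\mathcal V$ has at most $Z$ choices. This gives $Z^{O(\eta^{-1}\log^3(1/\eta))}$ choices in all. Each is processed in time $f(\eta)Z^{O(1)}$, and we return the union of the outputs. $\square$

#### A.3.5 Proof of Theorem 4

Fix $\mathbf x$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\varepsilon/4$ every empirical law in Step 1 is within $\eta/n$ of the true law in Kolmogorov distance. This distance is subadditive under convolution, so every $p_{\mathbf t}$ changes by at most $\eta$. By Proposition 5, for each $k$ some segmentation obtained in Step 2 then has true $p$-value at least $p_{(k)}-7\eta$.

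If Step 2 produces $R$ segmentations, use $O(\eta^{-2}\log(R/\eta))$ permutations for each of them in Step 3. By Hoeffding's inequality, all estimates are accurate to within $\eta$ with probability at least $1-\varepsilon/4$.

Thus, with probability at least $1-\varepsilon/2$, we have $|\tilde p_{(k)}-p_{(k)}|\le8\eta=\varepsilon/4$ for all $k$. The output $L$ is always defined, since $\tilde p_{(n-1)}=1$. On this event it satisfies
$$
\hat L_{\alpha-\varepsilon}(\mathbf x)\le L\le\hat L_{\alpha-\varepsilon/2}(\mathbf x).
$$
The first inequality gives tightness. The second, together with the validity of CLOCC, gives $\mathbb P(L>K)\le(\alpha-\varepsilon/2)+\varepsilon/2=\alpha$. Finally, $Z$ is polynomial in $z$ and $1/\varepsilon$, so Proposition 5 gives the stated running time. $\square$
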